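# Transient-Safe Regulation Bands in Lossless Droop-Controlled AC Microgrids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed schemes for frequency regulation can keep the set-points of a grid-connected microgrid inside a box of line flows that is feasible in steady state. This paper determines, up to logarithmic factors, how narrow that box must be in the worst case for the network to remain synchronized while the set-points move. We consider lossless networks with fixed voltage magnitudes and first-order droop dynamics, started at equilibrium. Let $n$ be the number of buses, $d$ the length of the longest simple path to the bulk system, and $\sigma\le1$ a bound on the tangents of the initial line angles. With identical droop coefficients, a relative half-width of order $\min\{d^{-3/2},\sigma^{-1}d^{-2}\}/\ln^2(2n)$ is safe for every topology and all line strengths. Both exponents of $d$ are optimal. At a constant multiple of this minimum, there are radial networks with identical lines, of size quasi-polynomial in $d$, in which one periodic regulation signal with fixed participation factors of mixed sign makes the tie-line slip poles forever. The cause is rectification by the sine nonlinearity, which neither steady-state nor linearized analysis detects. Finally, we show that every box admits a monotone disaggregation rule with the same range of total tie-line power, and that this rule is safe at half-width $1/(16d)$ for every $n$.**

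***Index Terms*—Microgrids, frequency regulation, phase cohesiveness, transient stability, Kuramoto model.**

## I. Introduction

A microgrid that sells frequency regulation must change the outputs of its distributed energy resources (DERs) whenever the system operator asks. The contract bounds the size of the request but says little about its waveform. The microgrid therefore needs a set of operating points among which it can move freely without losing synchronism.

The authors of [1] address this need with a steady-state model. Building on [2], they replace the non-convex cycle constraints of the lossless power flow equations by box constraints on the line flows, a step that is exact on radial networks. They then design sliding-mode laws intended to keep the set-points feasible at every instant. The dynamics of the phase angles are not modeled.

Much is known about when fixed injections admit a phase-cohesive equilibrium, i.e., one with all line angles below $\pi/2$ [3]–[6]. Less is known about moving injections. The authors of [7] treat time-varying natural frequencies under all-to-all coupling. In [8], the remainder of the sine is treated as a disturbance, and a small-gain argument gives a certificate that is computed numerically for each network. The author of [9] gives an energy certificate for a single step change, and stresses that steady-state feasibility and transient security are different properties. These works do not determine how the gap between the two properties scales with the network. Nor do they show whether the nonlinearity can really be as harmful as a small-gain argument assumes.

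In this paper, we settle both questions, up to logarithmic factors, for the first-order droop model. The governing parameters are the depth $d$ of the network and the loading $\sigma$ of its base operating point. On a radial network, steady-state analysis allows a box whose width does not depend on $d$. Linearized dynamics allow a width of about $1/d$. The true worst-case width is about $d^{-3/2}$ for an unloaded network and $d^{-2}$ for a loaded one.

We make three contributions. First, we prove that boxes of this width, reduced by a logarithmic factor, are safe on every topology. Second, and this is the main result, we prove that both exponents are optimal. Our counterexamples are large and highly branched, but they are radial, have identical lines and droop coefficients, and are driven by one scalar signal. They rely on the ratchet effect [10], by which an asymmetric oscillation in a nonlinear system produces a net drift. We arrange for each ratchet to drive a slower one at twice the amplitude. Third, we show that for $\sigma\le1$ a monotone disaggregation rule restores the width $1/d$.

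Section II describes the model, and Section III states the problem. Sections IV and V contain the sufficient condition and the matching counterexample. Section VI treats monotone disaggregation, and Section VII concludes. The proofs are collected in the Appendix.

## II. Preliminaries

We describe the network dynamics first, and then the set-points that drive them.

### A. Physical Layer Model

Let $\mathcal N=\{1,\dots,n\}$ index the buses of the microgrid. All tie-lines end at an additional bus $0$, which represents the bulk system and has angle $\theta_0=0$. The graph on $\mathcal N\cup\{0\}$ is connected. Its *depth* $d$ is the largest number of lines in a simple path ending at bus $0$. Let $M$ be its node-to-edge incidence matrix with the row of bus $0$ removed.

Lines are lossless and voltage magnitudes are fixed. Line $b=(i,j)$ thus carries the power $\gamma_b\sin(\theta_i-\theta_j)$, where $\gamma_b>0$ is its *strength*. Bus $i$ has a set-point $p_i(t)$ and a droop or load-damping coefficient $D_i>0$. With $D=\mathrm{diag}(D_i)$ and $\Gamma=\mathrm{diag}(\gamma_b)$, the standard first-order model (cf. [3], [4]) is

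$$D\dot\theta=p(t)-M\Gamma\sin(M^{\mathrm T}\theta). \tag{1}$$

Angles are real numbers and are not reduced modulo $2\pi$. A state is *phase cohesive* if $\|M^{\mathrm T}\theta\|_\infty<\pi/2$.

The microgrid starts at a phase-cohesive *base point* $\theta(0)=\theta^\circ$, with line angles $\delta^\circ=M^{\mathrm T}\theta^\circ$ and flows $f^\circ=\Gamma\sin\delta^\circ$. We say that the base point has *loading at most* $\sigma$ if $|\tan\delta_b^\circ|\le\sigma$ for all $b$. We use the convention $1/0=\infty$.

### B. Set-Point Model

As in [1], the controllers maintain a vector $f(t)$ of scheduled line flows and apply the set-points $p(t)=Mf(t)$. The schedule lies in a compact set of the form

$$\mathcal F=\{f:\ \underline F\le f\le\overline F,\ \ \underline p\le Mf\le\overline p\} \tag{2}$$

that contains $f^\circ$. It need not satisfy the cycle constraints. The regulation that it delivers in steady state is the change $\mathbf 1^{\mathrm T}M(f-f^\circ)$ in total tie-line power.

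We measure the size of $\mathcal F$ by the *band* that contains it:

$$\mathcal B(\alpha)=\{f:\ |f_b-f_b^\circ|\le\alpha\gamma_b\cos\delta_b^\circ\ \text{ for all }b\}. \tag{3}$$

For $\sigma\le1$, the half-width $\alpha>0$ is, within a factor $\sqrt2$, the fraction of each line's strength that is available for regulation.

## III. Problem Statement

We call $\mathcal B(\alpha)$ *safe* if, for every measurable schedule $f(t)\in\mathcal B(\alpha)$, the solution of (1) is phase cohesive for all $t\ge0$. Safety covers every algorithm whose schedule stays in the band, whatever its speed or chattering.

Let $\alpha^\star(d,\sigma,n)$ be the supremum of the half-widths that are safe for every microgrid with identical droop coefficients, depth at most $d$, at most $n$ buses, and loading at most $\sigma$. Our goal is to determine $\alpha^\star$.

## IV. Safe Bands

Define

$$\kappa=\frac{\sum_iD_i}{\min_iD_i},\qquad K=8\ln(2\kappa).$$

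For identical droop coefficients, $\kappa=n$. The following result holds for every topology and all line strengths.

**Theorem 1.** *Let the base point have loading at most $\sigma$, and let*

$$\alpha\le\min\left\{\frac{1}{5(dK)^{3/2}},\ \frac{1}{16\sigma(dK)^2}\right\}. \tag{4}$$

*Then $\mathcal B(\alpha)$ is safe, and every schedule in it gives $\|\theta(t)-\theta^\circ\|_\infty\le2dK\alpha$ for all $t$. If the schedule is eventually constant, then $\theta(t)$ converges to an equilibrium.*

The proof combines a small-gain argument, as in [8], with the fact that the linearization of (1) at $\theta^\circ$ never deviates by more than $dK\alpha$. The linearized model would therefore allow $\alpha$ of order $1/(dK)$. The next result shows that the extra powers of $d$ in (4) can be necessary only when $n$ is much larger than $d$.

**Proposition 1.** *If the droop coefficients are identical, $\sigma\le1$, and $\alpha\le1/(32n)$, then $\mathcal B(\alpha)$ is safe.*

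## V. Loss of Synchronism by Rectification

We now show that the exponents of $d$ in (4) cannot be improved.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $\alpha\in(0,1/2]$ and $\sigma\in[0,1]$, there exist*

1. *a radial microgrid with one tie-line, all $D_i=1$, all $\gamma_b=1$, and*
$$d\le C\min\{\alpha^{-2/3},(\sigma\alpha)^{-1/2}\},\qquad \ln n\le C\ln^4(1/\alpha);$$
2. *a base point with loading at most $\sigma$;*
3. *a vector $\phi$ such that, for each $r\in[-1,1]$, the schedule $f^\circ+r\phi$ lies in $\mathcal B(\alpha)$, has a phase-cohesive equilibrium, and delivers the regulation $\alpha r$;*
4. *a smooth periodic signal $r(t)\in[0,1]$ with $r(0)=0$;*

*such that, under the schedule $f^\circ+r(t)\phi$, the angle across the tie-line tends to infinity. If the bound on $n$ is dropped, then $\sup_t|\dot r(t)|$ can also be made arbitrarily small.*

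Theorems 1 and 2 together give the following answer to the problem of Section III.

**Corollary 1.** *Let $\sigma\in[0,1]$ and $\Theta=\min\{d^{-3/2},\sigma^{-1}d^{-2}\}$. There is an absolute constant $C$ such that*

$$\frac{\Theta}{1024\ln^2(2n)}\le\alpha^\star(d,\sigma,n)\le C\,\Theta .$$

*The lower bound holds for all $d$ and $n$. The upper bound holds whenever $d\ge C$ and $\ln n\ge C\ln^4d$.*

The mechanism is as follows. A path of about $d$ lines can displace a bus by an angle $a\approx d\alpha$. If the buses of a second path are shaken with amplitude $a$, each of its lines acquires a mean angle shift of order $\sigma a^2+a^3$. These shifts add up to a displacement of order $d(\sigma a^2+a^3)$, which can be used to shake a third, slower path. The cascade amplifies once $d(\sigma a+a^2)$ exceeds a constant, that is, once $\alpha$ exceeds a constant multiple of $\Theta$.

Theorem 2 shows that three familiar safeguards are insufficient in general.

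- *Feasibility at every instant.* Each schedule in Theorem 2 meets its request exactly. If the line and DER limits are chosen to contain these schedules, each is an optimal solution of the scheduling problem in [1].
- *Linearized analysis.* For these networks, the linearized model bounds every angle deviation by $dK\alpha=O(\alpha^{1/3}\ln^4(1/\alpha))$. This tends to zero with $\alpha$, whereas the true deviation is unbounded.
- *Ramp limits.* No positive ramp limit that depends only on $\alpha$, $\sigma$, the depth, and the parameters of individual lines and buses prevents the failure.

The theorem concerns what feasibility can guarantee. We do not claim that the particular control laws of [1] generate these schedules.

## VI. Monotone Disaggregation

The participation factors $M\phi$ in Theorem 2 have mixed signs. With box constraints, this can always be avoided without reducing the regulation range. Let $[\underline r,\overline r]$ be the range of $\mathbf 1^{\mathrm T}M(f-f^\circ)$ over $\mathcal F$.

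**Theorem 3.** *For every set $\mathcal F$ of the form (2), there is a rule $r\mapsto f(r)\in\mathcal F$ on $[\underline r,\overline r]$ with the following properties.*

1. *It delivers $r$, satisfies $f(0)=f^\circ$, is affine on each side of $0$, and makes every entry of $Mf(r)$ nondecreasing in $r$.*
2. *If $\sigma\le1$ and $\mathcal F\subseteq\mathcal B(\alpha)$ with $\alpha\le1/(16d)$, then every measurable signal $r(t)\in[\underline r,\overline r]$ gives a phase-cohesive trajectory with $\|\theta(t)-\theta^\circ\|_\infty\le2d\alpha$. This holds for all $n$, $D$, and $\Gamma$.*

*The order $1/d$ is optimal. If $\alpha<1$ and $(d-1)\arcsin\alpha>\pi/2$, then some unloaded radial microgrid of depth $d$ with a single DER loses phase cohesiveness after one step within $\mathcal B(\alpha)$.*

## VII. Conclusion

For lossless microgrids with identical first-order droop and loading $\sigma\le1$, we determined the worst-case safe regulation band up to a factor of order $\ln^2n$, provided that $n$ may be quasi-polynomially large in $d$. Its half-width is $\min\{d^{-3/2},\sigma^{-1}d^{-2}\}$, and the obstruction is a cascade of rectifiers that one scalar signal can drive. Monotone disaggregation removes this obstruction.

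These are worst-case scaling laws, and the constants are not intended for design. We have not determined the exact power of $\ln n$, or the smallest networks that attain the exponents. Inertia, losses, and voltage dynamics also remain to be studied.

## Appendix

Throughout, $C$ denotes an absolute constant whose value may change, and $x=\theta-\theta^\circ$. We begin with three lemmas. In the first two, $\hat\Gamma$ is any positive diagonal matrix and $L=M\hat\Gamma M^{\mathrm T}$.

### Auxiliary Results

**Lemma 1.** *For every $\psi$, $\|L^{-1}M\hat\Gamma\psi\|_\infty\le d\|\psi\|_\infty$.*

*Proof.* Row $i$ of $L^{-1}M\hat\Gamma$ is the unit electrical current from bus $i$ to bus $0$. This current has no directed cycle, so it is a convex combination of simple paths from $i$ to $0$. Its $\ell_1$ norm is therefore at most $d$. ∎

The next proof uses entropy increments to control total variation, an idea familiar from [11]. Hereafter, $\mathbb E$ and $\mathbb P$ denote expectation and probability.

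**Lemma 2.** *Let $A=D^{-1}L$. If $\dot x=-A(x-\vartheta(t))$ and $x(0)=0$, then $\|x(t)\|_\infty\le K\sup_{s\le t}\|\vartheta(s)\|_\infty$.*

*Proof.* Since $x(t)=\int_0^tAe^{-sA}\vartheta(t-s)\,ds$, it suffices to bound the time integral of the $\ell_1$ norm of each row $i$ of $Ae^{-tA}$.

*Step 1: Reduction to a Markov chain.* Take two copies of the microgrid without bus $0$. Replace each tie-line of weight $\hat\gamma$ at a bus $j$ by a line of weight $\hat\gamma/2$ between the two copies of $j$. Let $Y$ be the Markov chain that leaves a copy of $j$ along each line at a rate equal to the weight of the line divided by $D_j$. Its generator $Q$ acts as $-A$ on functions that are odd under exchange of the copies.

Start $Y$ at a copy $o$ of bus $i$, and restrict it to the component of $o$. The chain is reversible, and its stationary law $\pi$ satisfies $H:=\ln(1/\pi(o))\le\ln(2\kappa)$. Let $\mu_t$ be the law of $Y_t$, and put

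$$v(t)=\tfrac12\|\dot\mu_t\|_1,\qquad T=\int_0^\infty v(t)\,dt<\infty .$$

Row $i$ of $Ae^{-tA}$ has $\ell_1$ norm at most $2v(t)$. It remains to show that $T\le4H$.

*Step 2: Entropy.* Let $u_s=\mu_s/\pi$, let $\mathcal D(g,g')=-\langle Qg,g'\rangle_\pi$ be the Dirichlet form, and let $I(s)=\mathcal D(u_s,\ln u_s)$. This is the rate of decrease of relative entropy, so $\int_0^\infty I=H$.

Fix $t$, and choose $g$ with values in $[0,1]$ such that $v(t)=\dot\mu_t(g)$. Put $g_s=e^{(t-s)Q}g$. Then $v(t)=-\mathcal D(u_s,g_s)$ for $0<s<t$. The process $g_s(Y_s)$ is a martingale with values in $[0,1]$, and its variance grows at the rate

$$V(s)=\sum_{y\ne y'}\mu_s(y)Q(y,y')\big(g_s(y')-g_s(y)\big)^2 .$$

The inequality $(u-u')^2\le\frac12(u+u')(u-u')(\ln u-\ln u')$ and Cauchy–Schwarz give $v(t)\le\sqrt{I(s)V(s)/2}$. Multiply by $s$, integrate over $[0,t/2]$, and apply Cauchy–Schwarz again. This yields

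$$v(t)^2\le\frac{32}{t^4}\,\mathrm{Var}\big[g_{t/2}(Y_{t/2})\big]\int_0^{t/2}s^2I(s)\,ds. \tag{5}$$

*Step 3: Variance.* Let $q(t_1,t_2)$ be the probability that $Y$ avoids $o$ during $[t_1,t_2]$. Stop the martingale at the first visit to $o$ in $[t/2,3t/4]$, or at $3t/4$ if there is none. The stopped value has variance at least that in (5). If there is a visit, this value equals $\mu_s(g)$ for some $s\in[t/4,t/2]$. All such values lie in an interval of length at most $\min\{1,\int_{t/4}^{t/2}v\}$. Measuring deviations from the midpoint of this interval bounds the variance by

$$B(t)=q(t/2,3t/4)+\tfrac14\int_{t/4}^{t/2}v(s)\,ds .$$

Put $\Phi(\rho)=\int_0^\infty q(t,\rho t)\,dt/t$, which is nonincreasing in $\rho$. Since $\int_0^\infty32t^{-3}\int_0^{t/2}s^2I(s)\,ds\,dt=4H$, (5) and Cauchy–Schwarz give

$$T^2\le4H\int_0^\infty B(t)\frac{dt}t=4H\,\Phi(3/2)+HT\ln2. \tag{6}$$

*Step 4: Returns to $o$.* Let $U_\lambda=\lambda(\lambda-Q)^{-1}$, and let $S,S'$ be independent unit exponential variables. By the strong Markov property, the chain started at $y$ visits $o$ by time $S'/\lambda$ with probability $U_\lambda(y,o)/U_\lambda(o,o)$. Since $\lambda\partial_\lambda U_\lambda=U_\lambda-U_\lambda^2$,

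$$\mathbb E\,q\Big(\frac S\lambda,\frac{S+S'}\lambda\Big)=1-\frac{(U_\lambda^2)(o,o)}{U_\lambda(o,o)}=\lambda\,\partial_\lambda\ln U_\lambda(o,o).$$

As $\lambda$ runs from $0$ to $\infty$, $U_\lambda(o,o)$ runs from $\pi(o)$ to $1$. Integration against $d\lambda/\lambda$ therefore gives $\mathbb E\,\Phi(1+S'/S)=H$. Because $\mathbb P(S'/S\le1/2)=1/3$, we obtain $\Phi(3/2)\le3H$. Now (6) gives $T^2\le12H^2+HT$, and hence $T\le4H$. ∎

The last lemma tracks sums over cuts, in the spirit of [12].

**Lemma 3.** *Let $e(t)\in\mathbb R^n$ be absolutely continuous, with $e(0)=0$ and $D\dot e=-Mg(t)$. Suppose that $\mathcal N$ is partitioned into classes, and that $e_i(t)=e_j(t)$ whenever $i$ and $j$ are in the same class. Let $\nu$ be the number of distinct values of $D(S)=\sum_{i\in S}D_i$ over nonempty unions $S$ of classes. Suppose that, for some $\varepsilon>0$,*

$$g_b\,(M^{\mathrm T}e)_b\ge0\quad\text{whenever}\quad|(M^{\mathrm T}e)_b|>\varepsilon\ \text{ and }\ \|e\|_\infty\le2\nu\varepsilon .$$

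*Then $\|e(t)\|_\infty\le\nu\varepsilon$ for all $t$.*

*Proof.* Let $\chi(v)=\sum_{v'}\min\{v,v'\}$, where $v'$ runs over the $\nu$ distinct values. This function is concave and nondecreasing, and its slope drops by $1$ at each $v'$. Define

$$\Psi(t)=\max_S\frac{|\sum_{i\in S}D_ie_i(t)|}{\chi(D(S))}.$$

Taking $S$ to be one class shows that $\|e\|_\infty\le\nu\Psi$.

Suppose that $\varepsilon<\Psi<2\varepsilon$. Let $S$ attain the maximum, say with a positive sum, and put $v=D(S)$. Removing the class of $i\in S$ shows that $e_i\ge\Psi\chi'(v^-)$. Adding the class of $j\notin S$ shows that $e_j\le\Psi\chi'(v^+)$, which also holds for $e_0=0$. Every line leaving $S$ therefore has $e_i-e_j\ge\Psi>\varepsilon$, and so $\sum_{i\in S}D_i\dot e_i\le0$.

Thus $\dot\Psi\le0$ almost everywhere on $\{\varepsilon<\Psi<2\varepsilon\}$. Since $\Psi(0)=0$, we conclude that $\Psi\le\varepsilon$. ∎

### Proof of Theorem 1

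Let $\hat\Gamma=\mathrm{diag}(\gamma_b\cos\delta_b^\circ)$, $y=M^{\mathrm T}x$, and $\psi=\hat\Gamma^{-1}(f-f^\circ)$, so that $\|\psi\|_\infty\le\alpha$. Equation (1) becomes $\dot x=-A(x-\vartheta)$ with

$$\vartheta=L^{-1}M\hat\Gamma(\psi-\zeta),\qquad \zeta_b=\tan\delta_b^\circ\,(\cos y_b-1)+\sin y_b-y_b .$$

As long as $\|x\|_\infty\le2dK\alpha$, we have $|y_b|\le4dK\alpha$. Then (4) gives

$$|\zeta_b|\le\tfrac12\sigma y_b^2+\tfrac16|y_b|^3\le\alpha\Big(8\sigma(dK)^2\alpha+\tfrac{32}3(dK)^3\alpha^2\Big)\le0.93\,\alpha .$$

Lemmas 1 and 2 now give $\|x\|_\infty\le1.93\,dK\alpha$. By continuity, the value $2dK\alpha$ is never reached.

Since $dK>5$, (4) also gives $4dK\alpha\le\frac12\min\{1,1/\sigma\}<\arctan(1/\sigma)$. The line angles therefore remain in a compact subset of $(-\pi/2,\pi/2)$.

Once $f$ is constant, $D\ddot\theta=-M\Gamma\,\mathrm{diag}(\cos M^{\mathrm T}\theta)M^{\mathrm T}\dot\theta$. The Laplacian in this equation is uniformly positive definite, so $\dot\theta$ decays exponentially. ∎

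### Proof of Proposition 1

We have $D\dot x=-Mg$ with $g_b=\gamma_b\sin(\delta_b^\circ+y_b)-f_b$ and $y=M^{\mathrm T}x$. Apply Lemma 3 with singleton classes, $\nu=n$, and $\varepsilon=2\alpha$. If $\|x\|_\infty\le4n\alpha$, then $|y_b|\le1/4$. All line angles then lie in $[-\pi/3,\pi/3]$, where the sine has slope at least $1/2$. Hence $g_b$ has the sign of $y_b$ whenever $|y_b|>2\alpha$. The lemma gives $\|x\|_\infty\le1/16$, which implies phase cohesiveness. ∎

### Proof of Theorem 2

We construct an approximate trajectory and then show that the true trajectory follows it. All lines are oriented toward bus $0$. For a line $b$, let $S_b$ be the set of buses that it separates from bus $0$. Given angle deviations $x(t)$ and a signal $r(t)$, define the *residual*

$$\mathcal R_b=\sin\big(\delta_b^\circ+(M^{\mathrm T}x)_b\big)-\sin\delta_b^\circ-\phi_br+\sum_{i\in S_b}\dot x_i. \tag{7}$$

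Summing (1) over $S_b$ shows that $\theta^\circ+x$ solves (1) exactly when all residuals vanish.

**Step 1: Feeders.** A *feeder* is a rooted tree with $m$ buses besides its root, together with numbers $\delta_b^\circ$ and $\phi_b$ on its lines. Each line satisfies one of two conditions: either $\phi_b=0$ and $|\tan\delta_b^\circ|\le\sigma$, or $\delta_b^\circ=0$ and $|\phi_b|\le\alpha$.

The feeder has *stroke* $a$, *sensitivity* $G\ge1$, and *error* $E$ if there are smooth functions $Z(s)$, $X_i(s,t)$, and $R(s,t)\in[0,1]$ of $s\in[0,1]$ and $t\ge0$ such that:

- (i) $Z(0)=0$, $X_i(0,t)=0$, and $\sum_iX_i(s,t)=0$, where $i$ runs over the non-root buses;
- (ii) $|\partial_sZ|\le G$ and $|\partial_sX_i|\le G$;
- (iii) for each fixed $s$, the deviations $Z(s)$ at the root and $X_i(s,\cdot)$ elsewhere, with the signal $R(s,\cdot)$, give line angles in $[-\pi/3,\pi/3]$ and residuals $|\mathcal R_b|\le E$;
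- (iv) $|Z(s)|\le Z(1)=a$.

Thus a suitable signal holds the root at an offset $Z(s)$ from the mean of the other buses. We use three operations on feeders.

*Copies.* For $\tau\in\{0,\pm1\}$, a copy of type $\tau$ has $\delta^\circ$, $\phi$, $Z$, and $X$ multiplied by $\tau$, and the same $R$. Its residuals are $\tau\mathcal R_b$.

*Truncation.* Suppose that (i)–(iii) hold and $|Z(1)|\ge a$. Replace $s$ by $s_0s$, where $s_0$ is the first point with $|Z(s_0)|=a$, and pass to the copy of type $-1$ if necessary. Then (iv) holds as well.

*Modulation.* Let $s=s(t)$ vary, and add a common function $c(t)$ to all deviations, including that of the root. The line angles stay in $[-\pi/3,\pi/3]$, and (7) gives

$$|\mathcal R_b|\le E+m\big(|\dot c|+G|\dot s|\big). \tag{8}$$

The initial feeder is a path with buses $j=1,\dots,k$, with $\delta_b^\circ=0$ and $\phi_b=-\alpha$. Take

$$R=s,\qquad Z=\tfrac{k+1}2\arcsin(\alpha s),\qquad X_j=\big(\tfrac{k+1}2-j\big)\arcsin(\alpha s).$$

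It has error $0$ and sensitivity at most $Ck$. After truncation, it has any prescribed stroke up to $k\alpha/2$.

**Step 2: The rectifier.** Put $\omega(a)=\sigma a^2+a^3$.

**Lemma 4.** *There is an absolute constant $a_*\in(0,1/40]$ with the following property. Consider a feeder with $m$ buses, stroke $a\le a_*$, sensitivity $G$, and error $E$. Let $q\ge1$ be an integer, $k=3q+1$, and $0<\eta\le1/100$. For any prescribed stroke up to $q\,\omega(a)/40$, there is a feeder with that stroke, whose depth is larger by $k$, and which satisfies*

$$G^+\le CkG,\qquad E^+\le E+C\eta,\qquad m^+\le CkGm/\eta^3 .$$

*Proof.* Let $\delta=\arctan\sigma\le\pi/4$. For small $u$, define $\beta(u)$ with $\beta(0)=0$ by

$$\tfrac23\sin(\delta+\beta)+\tfrac13\sin(\delta+\beta+u)=\sin\delta. \tag{9}$$

If $\frac23+\frac13e^{\mathrm iu}=\varrho e^{\mathrm i\varphi}$, then $\beta=\arcsin(\sin\delta/\varrho)-\delta-\varphi$. Here $1/\varrho=1+u^2/9+O(u^4)$ and $\varphi=u/3-u^3/81+O(|u|^5)$. Hence, uniformly in $\sigma\in[0,1]$,

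$$\beta(u)=-\tfrac13u+\tfrac19\sigma u^2+\tfrac1{81}u^3+O(\sigma u^4+|u|^5),$$

$$\Delta(z):=2\beta(-z)+\beta(2z)=\tfrac23\sigma z^2+\tfrac2{27}z^3+O(\sigma z^4+|z|^5).$$

Fix $a_*\le1/40$ so that $|\beta'|\le1$ on $[-2a_*,2a_*]$ and $\Delta(a)\ge\omega(a)/20$ for $0<a\le a_*$. Set

$$P=\lceil mG/\eta^2\rceil,\qquad N=\lceil P/(m\eta)\rceil,\qquad n_B=1+Nm\ge P/\eta. \tag{10}$$

*The network.* Hang a path of buses $1,\dots,k$ from a new root, and let line $j$ join bus $j$ to its parent. These lines have $\phi=0$. Line $1$ has base angle $0$, and the others have base angle $\delta$. Let

$$(\tau_1,\dots,\tau_k)=(0,-1,1,\ 0,-1,1,\ \dots,\ 0).$$

Make bus $j$ the common root of $N$ copies of type $\tau_j$ of the given feeder. For $j\ge2$, the differences $\lambda_j=\tau_j-\tau_{j-1}$ repeat the pattern $(-1,2,-1)$.

*The trajectory.* Let $w$ be a smooth $1$-periodic function with values in $[0,1]$ and $|w'|\le C/\eta$, equal to the indicator of $[0,1/3)$ on all but a fraction $\eta$ of $[0,1)$. Run every copy with the parameter $s\,w(t/P)$. The common signal is then $R^+(s,t)=R(s\,w(t/P),t)$. Write $W=Z(s\,w(t/P))$, and define

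$$\beta_j=\beta(\lambda_jZ(s)),\qquad Z^+=-\tfrac q2\Delta(Z(s)),\qquad \bar c_j=Z^++\sum_{i=2}^j\beta_i .$$

The sequence $(\beta_2,\dots,\beta_k)$ is a palindrome with sum $-2Z^+$, so $\sum_j\bar c_j=0$.

For $2\le j\le k$, let $h_j=\sin(\delta+\beta_j+\lambda_jW)$, and let $\bar h_j$ be its mean over one period in $t$. By (9), $|\bar h_j-\sin\delta|\le2\eta$. Put $\xi_1=\xi_{k+1}=0$, and

$$\xi_j=\int_0^t(\bar h_j-h_j)\,dt'\quad(2\le j\le k),\qquad c_j=\bar c_j+\frac{\xi_j-\xi_{j+1}}{n_B}\quad(1\le j\le k).$$

Give the new root the deviation $Z^+$, and give bus $j$ the deviation $c_j+\tau_jW$. Give bus $i$ of each copy attached to bus $j$ the deviation $c_j+\tau_jX_i(s\,w(t/P),t)$.

*Verification.* The deviations of bus $j$ and its copies sum to $n_Bc_j+\tau_jW$. Since $\sum_jc_j=\sum_j\tau_j=0$ and all deviations vanish at $s=0$, condition (i) holds.

Each $\xi_j$ is $P$-periodic, with $|\xi_j|\le2P$, $|\dot\xi_j|\le2$, and $|\partial_s\xi_j|\le CPG$. By (10),

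$$|c_j-\bar c_j|\le4\eta,\qquad m|\dot c_j|\le4\eta,\qquad mG\Big|\frac{d}{dt}w(t/P)\Big|\le C\eta .$$

In particular, $|\dot W|\le C\eta$, and (8) bounds the residuals inside the copies by $E+C\eta$.

For $j\ge2$, the angle of line $j$ is within $8\eta$ of $\delta+\beta_j+\lambda_jW$. Its magnitude is thus at most $\pi/4+4a_*+8\eta<\pi/3$. For this line, the last sum in (7) equals

$$\bar h_j-h_j+\dot W\sum_{i\ge j}\tau_i,\qquad\text{where }\ \sum_{i\ge j}\tau_i\in\{0,1\}.$$

Its residual is therefore at most $8\eta+2\eta+|\dot W|\le C\eta$. Line $1$ has angle $c_1-\bar c_1$ and residual at most $4\eta$. This proves (iii).

All $s$-derivatives of the deviations are bounded by $CkG$, which proves (ii). The number of buses is $m^+=kn_B\le CkGm/\eta^3$. Finally, $|Z^+(1)|\ge q\,\omega(a)/40$, and truncation gives (iv). ∎

**Step 3: The cascade.** Let $J\ge0$ be the least integer for which $a_0=2^{-J}a_*$ satisfies $\omega(a_0)\le\alpha$. Then $\omega(a_0)\ge\alpha/C$. This follows from $\omega(2a)\le8\omega(a)$ if $J\ge1$, and from $\omega(a_*)\ge a_*^3$ if $J=0$.

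Start from the path with $k=\lceil2a_0/\alpha\rceil$ and stroke $a_0$. Apply Lemma 4 $J$ times, taking $q=\lceil80a/\omega(a)\rceil$ to raise the current stroke $a$ to $2a$. Apply it once more, with $q=\lceil80\pi/a_*^3\rceil$, to reach stroke $2\pi$. All stages use the same $\eta$, which is chosen in Step 4.

The ratio $a/\omega(a)$ exceeds $1$ and at least halves when $a$ doubles. The total depth is therefore at most

$$C(1+a_0/\alpha)\le C\min\{\alpha^{-2/3},(\sigma\alpha)^{-1/2}\}.$$

From now on, $m$, $G$, $Z$, $X$, and $R$ refer to the last feeder, and $P$ and $N$ are given by (10). The microgrid consists of a hub that is the common root of $N$ copies of this feeder, all of type $1$. Hence $n=1+Nm\ge P/\eta$. A tie-line with $\delta^\circ=0$ and $\phi=\alpha$ joins the hub to bus $0$. On a tree, any choice of line angles defines an equilibrium for the corresponding flows. Items 2 and 3 of the theorem therefore follow from the conditions on the lines in Step 1.

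Let $P'=\lceil100Gn\rceil$. Let $s(t)\in[0,1]$ be a smooth periodic function that rises from $s(0)=0$ to $1$ in time $P$, with $|\dot s|\le2/P$, and then returns to $0$ in time $P'$, with $|\dot s|\le2/P'$. The regulation signal is $r(t)=R(s(t),t)$.

By construction, $r$ is the product of a constant in $(0,1]$, the function $s(t)$, and one factor $w(t/P_\ell)$ for each rectifier stage $\ell$. All periods are integers and are at least $\eta^{-2}$. Hence $r$ is periodic, and $|\dot r|\le C(J+1)\eta$.

**Step 4: Comparison with the true trajectory.** Let $x$ be the true deviation under this signal, and let $\bar x$ be its mean over all buses. Then

$$n\dot{\bar x}=\alpha r-\sin x_{\rm hub}. \tag{11}$$

Put $c=\bar x-Z(s(t))/n$. Define $\hat x$ to be $c+Z(s(t))$ at the hub and $c+X_i(s(t),t)$ elsewhere. By (10) and (11), $|\dot c|\le2/n$. By (8), the residuals of $\hat x$ on all lines other than the tie-line are at most $E_*=C(J+1)\eta$.

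The difference $e=x-\hat x$ satisfies $e(0)=0$ and $\sum_ie_i=0$. By (7), it obeys $\dot e=-Mg$, where $g$ vanishes on the tie-line and, on the other lines,

$$g_b=\sin\big(\hat\delta_b+(M^{\mathrm T}e)_b\big)-\sin\hat\delta_b+\mathcal R_b .$$

Here $\hat\delta_b\in[-\pi/3,\pi/3]$ and $\mathcal R_b$ are the line angles and residuals of $\hat x$.

Permuting the identical copies attached to any one bus leaves the system unchanged. By uniqueness of solutions it leaves $x$ unchanged, and by construction it leaves $\hat x$ unchanged. Take the orbits of these permutations as the classes in Lemma 3.

A rectifier stage turns $\tilde m$ classes into $k(1+\tilde m)$, so the final number $\tilde n$ of classes does not depend on $\eta$. The size of a class depends only on the stage at which its buses were created, and so takes at most $J+3$ values. Therefore

$$\nu\le\bar\nu:=(1+\tilde n)^{J+3},$$

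and $\bar\nu$ does not depend on $\eta$.

Choose $\eta\le1/100$ so that $3E_*\bar\nu\le1/40$, and put $\varepsilon=3E_*$. If $\|e\|_\infty\le2\nu\varepsilon$, then $|(M^{\mathrm T}e)_b|\le0.1$. Since $\cos(\pi/3+0.1)>1/3$, the sign condition of Lemma 3 holds. We conclude that $\|e(t)\|_\infty\le1/40$ for all $t$.

**Step 5: Pole slipping.** Let $u=\hat x_{\rm hub}=\bar x+(1-1/n)Z(s(t))$. We show by induction that $|u-2\pi j|\le0.8$ after $j$ periods of $s$. This holds for $j=0$.

During a rise of $s$, $Z$ increases by $2\pi$. By (11), the increase of $u$ differs from $2\pi$ by at most $(2\pi+1.5P)/n\le8\eta<0.2$. The rise therefore ends with $|u-2\pi(j+1)|\le1$.

During the following return, (11) gives

$$\big|n\dot u+\sin(u+e_{\rm hub})\big|\le\alpha+2nG/P'\le0.52 .$$

Since $\sin(0.775)>0.69$, the variable $u$ moves toward $2\pi(j+1)$ at speed at least $0.17/n$ whenever its distance from that point lies in $[0.8,1]$. The return lasts at least $100n$, so it ends with $|u-2\pi(j+1)|\le0.8$. This completes the induction. As $u$ varies by a bounded amount within each period, the tie-line angle $u+e_{\rm hub}$ tends to infinity.

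It remains to bound $n$. Let $\Lambda=\ln(1/\alpha)$. We have $J\le C\Lambda$, and $\ln k\le C\Lambda$ at every stage. Hence $\ln G$ and $\ln\tilde n$ are at most $C\Lambda^2$, and $\ln\bar\nu\le C\Lambda^3$. We may therefore take $\ln(1/\eta)\le C\Lambda^3$, and Lemma 4 and (10) give $\ln n\le C\Lambda^4$. Any smaller $\eta$ also works. It leaves the depth unchanged and makes $|\dot r|$ as small as desired. ∎

### Proof of Corollary 1

The lower bound follows from (4) with $K\le8\ln(2n)$. For the upper bound, apply Theorem 2 with $\alpha=C_1\Theta$, where the absolute constant $C_1\ge1$ is large enough that the resulting depth is at most $d$. For large $d$ we have $d^{-2}\le\alpha\le1/2$, so the resulting network has at most $\exp(C\ln^4d)$ buses. ∎

### Proof of Theorem 3

**Step 1: The rule.** Let $f\in\mathcal F$ deliver $\overline r$. By flow decomposition [13], $f-f^\circ$ is a sum of cycle flows and of path flows from supply buses to demand buses, all of which traverse each line in the direction of $f-f^\circ$. Bus $0$ has demand $\overline r$. Let $f^+-f^\circ$ be the sum of the path flows that end at bus $0$.

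Each entry of $f^+$ lies between the corresponding entries of $f^\circ$ and $f$, and each entry of $Mf^+$ lies between those of $Mf^\circ$ and $Mf$. Hence $f^+\in\mathcal F$. Moreover, $f^+$ delivers $\overline r$, and $Mf^+\ge Mf^\circ$. In the same way, we obtain $f^-\in\mathcal F$ that delivers $\underline r$ with $Mf^-\le Mf^\circ$. Linear interpolation through $f^-$, $f^\circ$, and $f^+$ gives the rule.

**Step 2: Safety.** Let $\varsigma_b(y)=\sin(\delta_b^\circ+y)-\sin\delta_b^\circ$ for $|y|\le1/4$, and extend it with constant slope outside this interval. All its slopes lie in $[1/2,1]$. Consider the modified system

$$D\dot x=M(f-f^\circ)-M\Gamma\varsigma(M^{\mathrm T}x). \tag{12}$$

By strong convexity of its potential, (12) has unique equilibria $x^\pm$ for $f=f^\pm$. Write $f^\pm-f^\circ=\Gamma\varsigma(\psi^\pm)$, so that $\|\psi^\pm\|_\infty\le2\alpha$. Using secant slopes as weights gives $M\hat\Gamma^\pm(M^{\mathrm T}x^\pm-\psi^\pm)=0$ for some positive diagonal $\hat\Gamma^\pm$. Lemma 1 then gives $\|x^\pm\|_\infty\le2d\alpha$.

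Using secant slopes from $0$ instead gives $x^\pm=L_\pm^{-1}M(f^\pm-f^\circ)$ for some grounded Laplacians $L_\pm$. Their inverses are entrywise nonnegative, so $x^-\le0\le x^+$.

System (12) is cooperative, and $Mf^-\le Mf(r(t))\le Mf^+$. The comparison principle [14] gives $x^-\le x(t)\le x^+$. Thus $\|M^{\mathrm T}x\|_\infty\le4d\alpha\le1/4$, so (12) coincides with (1) along the trajectory, and the trajectory is phase cohesive.

**Step 3: Optimality.** Take an unloaded path of $d-1$ unit lines with unit droop coefficients, and step the set-point of its last bus to $\alpha$. The line angles obey a discrete maximum principle and remain in $[0,\arcsin\alpha]$. As in the proof of Theorem 1, they converge to their equilibrium value $\arcsin\alpha$. The angle of the last bus therefore exceeds $\pi/2$ at some finite time.

Now attach one more bus to the last bus by a line of strength $\gamma$. As $\gamma\to0$, the angle of the new bus tends to $0$ on this time interval, and the other angles tend to their previous values. For small $\gamma$, the angle across the new line therefore exceeds $\pi/2$. ∎
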